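\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cC}{\mathcal{C}}

\title{Estimation of Two-Layer Gaussian Graphical Models from Unpaired Samples with an Arbitrary Systemic Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When a network is studied in several tissues, its edges can be masked by systemic variation that adds the same unknown covariance matrix to every tissue. Methods for removing this layer typically need either several tissues from each individual or a structural assumption such as low rank. We show that heterogeneity among tissues can replace both. The $K$ tissue-specific graphs on $p$ variables have bounded degree and may be unrelated, the systemic covariance is any matrix with bounded entries, and the tissue-specific variances are randomly perturbed. Under a local condition on the graphs, the layers are identifiable from a number of unpaired tissues that does not depend on $p$. With $K$ of order $\log p$ and $n$ individuals per tissue, the sparsest fit attains the Frobenius rate $\{p(\log p)/n\}^{1/2}$ previously established for paired data, and it recovers every graph with $n=p^{\epsilon}$ for any fixed $\epsilon>0$. When the graphs share a common core, a polynomial-time method recovers the core from $n=p^{O(1/K)}$ individuals per tissue, and from $O(\log p)$ individuals in total when $K$ is of order $\log p$. Lower bounds match both orders.
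\end{abstract}

\noindent\textbf{Keywords:} confounding, Gaussian graphical model, identifiability, sample complexity, sparsity, unpaired data

\section{Introduction}

Sparse precision matrices give an economical description of dependence among genes, but sparsity does not survive the addition of a second source of variation. Xie, Liu and Valdar (2016) made this observation the basis of a model for expression in $K$ tissues, or categories,
\[
Y_k=X_k+Z\qquad(k=1,\ldots,K).
\]
Here $X_k$ is a category-specific Gaussian vector with sparse precision matrix $\Omega_k$, and $Z$ is an independent systemic vector with covariance $\Sigma_0$. The precision matrix of $Y_k$ is usually dense, so the layers must be separated before their graphs can be read. Xie et al.\ separated them by measuring all categories on the same individuals, in which case $\operatorname{cov}(Y_k,Y_l)=\Sigma_0$ for $k\ne l$. For graphs of bounded degree, their estimators converge in Frobenius norm at the rate $\{p(\log p)/n\}^{1/2}$.

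Such pairing is often unavailable. Tissues may come from different cohorts, and categories such as disease subtypes exclude one another. Independent samples are also the standard design for joint estimation of graphical models (Guo et al., 2011; Danaher et al., 2014; Bhowal et al., 2026). Systemic variation is still present in this design, but the data determine only the marginal covariances
\begin{equation}\label{eq:model}
S_k=\Sigma_0+\Omega_k^{-1}\qquad(k=1,\ldots,K).
\end{equation}
We ask whether these are enough to recover the layers.

Most work on confounded graphical models restricts the confounder. Its contribution is taken to have low rank by Chandrasekaran et al.\ (2012) and Wang et al.\ (2021), and to be sparse by Janzamin and Anandkumar (2014) and, for directed models, by Asiaee et al.\ (2026). For diagonal noise, Katiyar et al.\ (2019) and Zahin et al.\ (2022) recover the graph up to an equivalence class. Other methods use replicates that share the value of the confounder (Tan et al., 2016) or an observed covariate that indexes it (Geng et al., 2018). The closest idea to ours is that of Rothenh\"ausler et al.\ (2015), who remove an unrestricted noise covariance by comparing environments; see also Taeb et al.\ (2021). Their environments share one matrix of structural coefficients, which in the first of these papers diagonalizes all the differences $S_k-S_l$. In \eqref{eq:model} the networks need not share any coefficient, or even any edge.

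A small example shows where the information comes from. Let $p=3$, let every $\Omega_k$ have the chain graph $1-2-3$, and write $\Sigma_0=(\sigma_{ab})$. The missing edge gives
\[
(S_{k,13}-\sigma_{13})(S_{k,22}-\sigma_{22})=(S_{k,12}-\sigma_{12})(S_{k,23}-\sigma_{23}).
\]
Each category supplies one equation in the same four unknowns. With enough distinct categories, the equations both test the missing edge and determine the unknowns. When the graphs are unknown and differ, however, each category involves new entries of $\Sigma_0$, and there may be no small overdetermined subsystem. Our argument is therefore global. We show that, given one category, a wrong value of $\Sigma_0$ can be described by few parameters compared with the number of false edges that it creates in the others.

This leads to three results for arbitrary bounded-degree graphs: identifiability, the Frobenius rate of Xie et al., and exact recovery of all graphs with $p$ as large as any power of $n$. We know of no earlier guarantee for unrelated graphs under an unrestricted additive layer without replicates. For graphs with a common core we also give a polynomial-time method, and we determine the order of the number of categories it needs and of the exponent with which categories trade against individuals.

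\section{Methodology}

\subsection{Problem formulation}

For a matrix $W$, let $\|W\|$ be the spectral norm, $\|W\|_\infty=\max_{a,b}|W_{ab}|$ and $|W|_q=(\sum_{a,b}|W_{ab}|^q)^{1/q}$, so that $|W|_2$ is the Frobenius norm. We write $W[U]$ for the principal submatrix on $U$ and $\adj(W)$ for the adjugate. The matrix $\Omega_k=(\omega_{k,ij})$ has inverse $\Sigma_k$ and graph $G_k$, with $|G_k|$ edges. The set $N_k[i]$ consists of $i$ and its neighbours in $G_k$. Primes denote the same objects for a competing matrix $\Omega_k'$. Let $\cC$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[1/\tau,\tau]$ whose graphs have degree at most $d$, where $p\ge2$ and $d\ge1$.

We observe independent vectors $y_{k,l}\sim\mathcal N(0,S_k)$ $(k=1,\ldots,K;\ l=1,\ldots,n)$, with $S_k$ as in \eqref{eq:model}. Thus each of the $nK$ individuals contributes one category. Let $\hat S_k=n^{-1}\sum_ly_{k,l}y_{k,l}^\T$.

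\subsection{Sparsest-fit method}

The first method chooses the systemic layer that leaves the fewest edges. Let $(\hat\Sigma_0,\hat\Omega_1,\ldots,\hat\Omega_K)$ be any solution of
\begin{equation}\label{eq:sparsest}
\min_{\Gamma\succeq0,\ \Omega_1',\ldots,\Omega_K'\in\cC}\ \sum_{k=1}^K|G_k'|
\quad\text{subject to}\quad
\max_k\|\hat S_k-\Gamma-(\Omega_k')^{-1}\|_\infty\le\lambda .
\end{equation}
If the systemic layer is known to be sparse as well, we add the constraint $\Gamma^{-1}\in\cC$ and put $\hat\Omega_0=\hat\Sigma_0^{-1}$. Problem \eqref{eq:sparsest} is combinatorial, and we use it to establish what the data determine.

\subsection{Voting method}\label{ss:vote}

The second method is intended for graphs that share a core $G$, whose edges each occur in at least a fraction $\gamma$ of the categories. Put $m=2d+2$ and $L=m!(4\tau)^m$, and fix a mesh $h\in(0,1]$. Let $|U|\le m$ and let $i,j\in U$ be distinct. A symmetric matrix $\Gamma$ on $U$, with entries in $h\mathbb Z\cap[-\tau,\tau]$, is a \emph{witness} for $(i,j,U)$ if
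\begin{equation}\label{eq:witness}
\big|\adj(\hat S_k[U]-\Gamma)_{ij}\big|\le2Lh
\end{equation}
for all but at most $\gamma K/4$ categories. A witness is thus a single correction that makes $i$ and $j$ appear conditionally independent in most categories. The method has three steps.
\begin{enumerate}
\item For each $i$, call a set $T\not\ni i$ with $|T|\le d$ admissible if $(i,j,U)$ has a witness whenever $U\supset T\cup\{i\}$, $|U|\le m$ and $j\in U\setminus(T\cup\{i\})$. Take a smallest admissible set as the neighbours of $i$. This defines $\hat G$ and its neighbourhoods $\hat N[i]$.
\item For each pair $\{a,b\}$, consider the non-edges $\{i,j\}$ of $\hat G$ with $a,b\in U=\hat N[i]\cup\hat N[j]$. For each of them, collect the values $\Gamma_{ab}$ over all witnesses for $(i,j,U)$. Let $\hat\Sigma_{0,ab}$ be any member of a collection of smallest diameter.
\item Put $\hat\Sigma_k=\hat S_k-\hat\Sigma_0$ for $k\ge1$. Following Cai et al.\ (2011), let column $j$ of $\hat\Omega_k$ minimize $\|\omega\|_1$ subject to $\|\hat\Sigma_k\omega-e_j\|_\infty\le\lambda'$. Do the same for $k=0$ if $\Omega_0$ is wanted.
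\end{enumerate}
Checking a candidate neighbourhood against all its small extensions, as in Step 1, is a device used by Bresler et al.\ (2013) and Misra et al.\ (2020). For fixed $d$ and $\tau$, the running time is polynomial in $n$, $p$, $K$ and $1/h$.

\section{Asymptotic properties}

We begin with the regularity conditions.

\textit{Condition} 1. We have $\Omega_k=D_k\bar\Omega_kD_k$ with $D_k=\operatorname{diag}(x_{k,1},\ldots,x_{k,p})$. The scales $x_{k,a}$ are independent, lie in $[1/2,2]$ and have densities bounded by $\tau$. The matrices $\bar\Omega_k=(\bar\omega_{k,ij})$ are nonrandom, with eigenvalues in $[4/\tau,\tau/4]$ and graphs of degree at most $d$. The matrix $\Sigma_0$ is nonrandom and positive semidefinite, with $\|\Sigma_0\|_\infty\le\tau$.

\textit{Condition} 2. Every nonzero entry of every $\bar\Omega_k$ has absolute value at least $\kappa\in(0,1)$.

Condition 1 implies $\Omega_k\in\cC$. It is a smoothing assumption in the sense of Spielman and Teng (2004), and it perturbs only the variances, leaving the graphs and all partial correlations untouched. The scales and their laws are unknown, and they may be confined to short intervals if $\tau$ is large. Some heterogeneity is indispensable, since empty graphs fit exactly when $\Omega_1=\cdots=\Omega_K$. The systemic covariance may be dense and of full rank, with spectral norm of order $p$. Probabilities below refer to the scales and the data together.

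A non-edge $\{i,j\}$ of $G_k$ \emph{exposes} the pair $\{a,b\}$ in category $k$, where $a=b$ is allowed, if
\begin{equation}\label{eq:expose}
|\bar\omega_{k,ia}\bar\omega_{k,bj}+\bar\omega_{k,ib}\bar\omega_{k,aj}|\ge\kappa^2 .
\end{equation}

\textit{Condition} 3. Every pair is exposed in at least $\gamma K$ categories, where $\gamma\in(0,1]$.

This is essentially a condition on the graphs. Under Condition 2, a pair with $N_k[a]\ne N_k[b]$ is always exposed: if $j\in N_k[b]\setminus N_k[a]$, take $i=a$. The pair $\{a,a\}$ is exposed exactly when $a$ has two nonadjacent neighbours. If $a\ne b$ and $N_k[a]=N_k[b]$, two such neighbours expose $\{a,b\}$ unless the products in \eqref{eq:expose} nearly cancel. A condition of this kind is needed. If $N_k[a]$ is a clique for every $k$, then by the Sherman--Morrison formula a small multiple of $e_ae_a^\T$ can be moved from every $\Sigma_k$ to $\Sigma_0$ without changing any graph.

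\begin{theorem}[Identifiability]\label{thm:id}
There is a numerical constant $C$ with the following property. Suppose that Condition 1 holds and that every pair is exposed in at least $Cd^6$ categories. Then, with probability one, every other decomposition $S_k=\Gamma+(\Omega_k')^{-1}$ $(k=1,\ldots,K)$ with positive definite $\Omega_k'$ of degree at most $d$ satisfies $\sum_k|G_k'|>\sum_k|G_k|$.
\end{theorem}

Our main theorem makes this quantitative, with constants that do not depend on the dimension.

\begin{theorem}[Consistency of the sparsest-fit method]\label{thm:main}
Suppose that Conditions 1--3 hold and $n\ge\log(pK)$. Let $\lambda=C_0\tau\{\log(pK)/n\}^{1/2}$ for a sufficiently large numerical constant $C_0$. For each $q\in[2,\infty)$ there is a constant $C=C(d,\tau,\kappa,\gamma,q)$ such that, if $K\ge C\log p$, then with probability at least $1-3p^{-2}$ every solution of \eqref{eq:sparsest} satisfies
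\[
\max_{1\le k\le K}|\hat\Omega_k-\Omega_k|_q+\|\hat\Sigma_0-\Sigma_0\|_\infty\le Cp^{1/q}\Big\{\frac{\log(pK)}{n}\Big\}^{1/2}.
\]
If $\Omega_0=\Sigma_0^{-1}\in\cC$ and this constraint is imposed, the same bound holds for $|\hat\Omega_0-\Omega_0|_q$.
\end{theorem}

For $q=2$ and $K$ at most a power of $p$, each layer is estimated at the rate that Xie et al.\ obtained from paired data. Large values of $q$ give exact recovery when $p$ far exceeds $n$.

\begin{corollary}[Sparsistency of the sparsest-fit method]\label{cor:sp}
Under Conditions 1--3, for each $\epsilon>0$ there is a constant $C=C(d,\tau,\kappa,\gamma,\epsilon)$ such that, if $K\ge C\log p$ and $n\ge Cp^\epsilon\log(pK)$, then with probability at least $1-3p^{-2}$ the graph of $\hat\Omega_k$ equals $G_k$ for every $k=1,\ldots,K$.
\end{corollary}

The voting method requires some common structure.

\textit{Condition} 4. There is a graph $G$ of degree at most $d$, with neighbourhoods $N[i]$, each of whose edges belongs to at least $\gamma K$ of the $G_k$. For each $i$, we have $N_k[i]\subset N[i]$ in all but at most $\gamma K/8$ categories.

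The signs and strengths of the edges may vary freely. Each category may omit edges of $G$ and have edges of its own.

\begin{theorem}[Sparsistency and consistency of the voting method]\label{thm:vote}
Suppose that Conditions 1, 2 and 4 hold. There are a numerical constant $c_0$ and a constant $C=C(d,\tau,\gamma)$ such that the following statements hold, with the tuning parameters given in Appendix \ref{app:vote}. In both, the running time is polynomial in $n$, $p$ and $K$ for fixed $d$ and $\tau$.

(a) Let $K_0=c_0d^2/\gamma$. If $K\ge K_0$ and
\[
n\ge C\kappa^{-2}(p/\kappa)^{K_0/K},
\]
then $\hat G=G$ with probability at least $1-p^{-2}$.

(b) Suppose also that, for each pair, a single non-edge of $G$ exposes it in at least $\gamma K$ categories. If $K\ge C\log(pn)$ and $n\ge C\kappa^{-2}+\log(pK)$, then with probability at least $1-2p^{-2}$,
\[
\|\hat\Sigma_0-\Sigma_0\|_\infty\le\frac{C}{\kappa^2n^{1/2}},\qquad
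\max_k\|\hat\Omega_k-\Omega_k\|_\infty\le C\Big\{\frac{\kappa^{-4}+\log(pK)}{n}\Big\}^{1/2}.
\]
The maximum includes $k=0$ if $\Omega_0=\Sigma_0^{-1}\in\cC$.
\end{theorem}

Part (a) needs no exposure condition, so it covers graphs with leaves and cliques, for which $\Sigma_0$ need not be identifiable. For fixed $\kappa$, part (b) and thresholding recover every $G_k$ with $n$ of order $\log(pK)$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\tau\ge10$ and $\kappa\le1/4$. Suppose that an estimator recovers $G$ with probability at least $1/2$ whenever Conditions 1 and 2 hold and $G_1=\cdots=G_K=G$. There are positive numerical constants $c$ and $p_0$, and positive constants $\kappa_1(d)$ and $p_1(d,\kappa)$, such that:

(a) if $\kappa\le\kappa_1(d)$ and $p\ge p_1(d,\kappa)$, then $K\ge(d+1)(d+2)/2-1$, however large $n$ is;

(b) if $p\ge p_0$ and $K\le c\log p$, then $n\ge c\kappa^{-2}p^{2/K}$;

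(c) if $p\ge p_0$, then $nK\ge c\kappa^{-2}\log p$, even when $\Sigma_0=I$ is known.
\end{theorem}

Theorems \ref{thm:vote} and \ref{thm:lower} describe the cost of unpaired sampling for a common graph. The number of categories required is of order $d^2$. For fixed $d$, $\tau$ and $\kappa$, and for $K_0\le K\le c\log p$, the sample size required per category is $p^{\Theta(1/K)}$. When $K$ is of order $\log p$, a total of order $\log p$ individuals suffices, which is the order needed when the systemic layer is known. Part (c) is a version of the usual bound for graph selection (Wang et al., 2010).

\section{Discussion}

Pairing identifies the systemic layer through a shared value of $Z$, and two categories are then enough. Our results show that a shared covariance can do the same work when there are more categories. The upper bounds use the data only through entrywise errors of the $\hat S_k$. They therefore extend to sub-Gaussian layers, with the graphs read as partial correlation graphs, and Theorem \ref{thm:vote}(a) needs only bounded fourth moments.

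There are several limitations. The systemic covariance must be the same in every category, so the unknown category-specific intensities suggested by Xie et al.\ are not covered. Their consistency theorem also needs neither bounded degree nor Condition 2. Our constants $C$ grow rapidly with $d$, and we make no claim about numerical performance. Finally, for graphs without a common core, we do not know whether the layers can be found in polynomial time, or whether the factor $p^\epsilon$ in Corollary \ref{cor:sp} can be removed.

\appendix

\section{Preliminary lemmas}

Condition 1 is assumed throughout this section. The first lemma is an elementary relative of the inequality of Carbery and Wright (2001).

\begin{lemma}\label{lem:ball}
Let $Q$ be a real polynomial in $m$ of the scales, of degree at most two in each, with some coefficient of absolute value at least $s>0$. Then $\pr(|Q|\le\varepsilon)\le C^m(\varepsilon/s)^{1/3}$, where $C=C(\tau)$.
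\end{lemma}

\begin{proof}
Let $\phi(x)=c\prod_l(x-z_l)$ have degree at most two. Its coefficients are bounded by $|c|\prod_l(1+|z_l|)$, and $1+|z|\le3+|x-z|$ for $x\in[1/2,2]$. By the Cauchy--Schwarz inequality, any coefficient $\beta$ of $\phi$ satisfies
\[
|\beta|^{1/3}E|\phi(x)|^{-1/3}\le\sup_{z\in\mathbb C}E(1+3/|x-z|)^{2/3}\le C .
\]
Integrating out one scale at a time gives $E|Q|^{-1/3}\le C^ms^{-1/3}$. Markov's inequality completes the proof.
\end{proof}

Suppose that $\Omega$ is positive definite and that $U$ contains the support of row $i$ of $\Omega$. Restricting the identity $\Omega\Omega^{-1}=I$ shows that row $i$ of $(\Omega^{-1}[U])^{-1}$ is row $i$ of $\Omega[U]$. In particular,
\begin{equation}\label{eq:local}
\adj(\Omega^{-1}[U])_{ij}=\omega_{ij}\det(\Omega^{-1}[U])\qquad(j\in U).
\end{equation}

\begin{lemma}\label{lem:local}
Fix $k$, a set $U$ with $|U|\le m$, distinct $i,j\in U$, a symmetric matrix $\Delta$ on $U$, and $s>0$. Suppose that either

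(i) $N_k[i]\subset U$ and $|\bar\omega_{k,ij}|\ge s$; or

(ii) $N_k[i]\cup N_k[j]\subset U$, and $\{i,j\}$ exposes in category $k$ a pair with $\kappa^2|\Delta_{ab}|\ge s$.

\noindent Put $\bar\Sigma=\bar\Omega_k^{-1}[U]$ and $D=D_k[U]$. Then
\[
Q=\adj(\bar\Sigma+D\Delta D)_{ij}=(\det D)^2(x_{k,i}x_{k,j})^{-1}\adj(\Sigma_k[U]+\Delta)_{ij}
\]
is a nonzero polynomial in the scales, and for some $C=C(m,\tau)$,
\[
\pr\big\{|\adj(\Sigma_k[U]+\Delta)_{ij}|\le\varepsilon\big\}\le C(\varepsilon/s)^{1/3}.
\]
\end{lemma}

\begin{proof}
The two expressions agree because $\bar\Sigma+D\Delta D=D(\Sigma_k[U]+\Delta)D$. Each scale multiplies one row and one column of $\Delta$, so $Q$ has degree at most two in it. By \eqref{eq:local}, the constant term of $Q$ is $\bar\omega_{k,ij}\det\bar\Sigma$. In case (ii) this term vanishes, and expanding $(\bar\Sigma+D\Delta D)^{-1}$ about $D=0$ shows that the quadratic part of $Q$ is
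\[
-\det\bar\Sigma\sum_{a,b\in U}\bar\omega_{k,ia}\,x_{k,a}\Delta_{ab}x_{k,b}\,\bar\omega_{k,bj}.
\]
In either case some coefficient has absolute value at least $s\det\bar\Sigma/2\ge s\tau^{-m}/2$. Now apply Lemma \ref{lem:ball}.
\end{proof}

For an integer $p\times p$ matrix $M$, let $\ell(M)=\sum_{M_{ab}\ne0}\log(2p|M_{ab}|)$.

\begin{lemma}\label{lem:count}
For each nonzero integer matrix $M$, let $\mathcal F(M)$ be a finite list of events, each of probability at most $\eta$. Suppose that each event is determined by a set of scales, and that each scale is used by at most $r$ events of the list. With probability at least $1-p^{-2}$, simultaneously for all $M$, at most $2\eta|\mathcal F(M)|+4r\ell(M)$ events of $\mathcal F(M)$ occur.
\end{lemma}

\begin{proof}
The generalized H\"older inequality of Finner (1992) states that $E\prod_lW_l\le\prod_l(EW_l^r)^{1/r}$ for nonnegative functions $W_l$ of independent variables, each of which is used at most $r$ times. Hence the number $J$ of events that occur satisfies $Ee^{J/r}\le\exp\{(e-1)\eta|\mathcal F(M)|/r\}$. The claim therefore fails for a given $M$ with probability at most $e^{-4\ell(M)}$, and
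\[
\sum_{M\ne0}e^{-4\ell(M)}\le\Big\{1+2\sum_{z\ge1}(2pz)^{-4}\Big\}^{p^2}-1\le p^{-2}.\qedhere
\]
\end{proof}

The next two sections use the following terms. A \emph{matching} is a family of disjoint pairs $\{a,b\}$, where $a=b$ is allowed. For each pair in a matching and each category $k$ in which it is exposed, select one exposing non-edge $\{i,j\}$ by a fixed rule. The resulting triples $(k,i,j)$, counted with multiplicity, are the \emph{targets} of the matching. By \eqref{eq:expose}, both $N_k[i]$ and $N_k[j]$ meet the pair. Consequently,
\begin{equation}\label{eq:mult}
\text{in each category, a vertex is an endpoint of at most $d+1$ targets of a matching.}
\end{equation}
We shall sometimes declare edges of $G_k$ to be targets as well, which raises this bound to $2d+1$. Given competing matrices $\Omega_k'$, a target is \emph{missed} if $\omega'_{k,ij}=0$.

\section{Proof of Theorem \ref{thm:id}}

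Let $\mathbb F$ be the countable field generated by the entries of the $\bar\Omega_k$. With probability one, the $Kp$ scales are algebraically independent over $\mathbb F$. On this event, consider another decomposition. The matrix $\Delta=\Sigma_0-\Gamma=\Sigma_k'-\Sigma_k$ has rank $r\ge1$.

The matrix $E=\Omega_1-\Omega_1'=\Omega_1\Delta\Omega_1'$ also has rank $r$, and it has at most $2d+1$ nonzero entries in each row and column. Since $r$ columns span the others, $E$ has at most $(2d+1)r$ nonzero rows and at most $(2d+1)^2r$ nonzero entries. Let $\mathbb F'$ be generated over $\mathbb F$ by these entries and the scales of category 1. Then $\mathbb F'$ contains the entries of $\Delta$. The remaining scales have transcendence degree at least $(K-1)p-(2d+1)^2r$ over $\mathbb F'$.

A nonzero $r\times r$ minor of $\Delta$ supplies $r$ nonzero entries in distinct rows and columns. Each shares an index with at most two others, so there is a matching of at least $r/3$ pairs with $\Delta_{ab}\ne0$. In the categories $k\ge2$, take as targets those of this matching and all edges of $G_k$.

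For a missed target $(k,i,j)$, put $U=N_k[i]\cup N_k[j]\cup N_k'[i]$. By \eqref{eq:local} applied to $\Omega_k'$, the polynomial $Q$ of Lemma \ref{lem:local} vanishes at the scales $(x_{k,a})_{a\in U}$. It is nonzero and has coefficients in $\mathbb F'$. Relations of this kind on disjoint sets of scales each lower the transcendence degree by at least one, so at most $(2d+1)^2r$ of the sets can be pairwise disjoint. Each set has at most $3d+2$ members, and each scale lies in at most $(2d+1)^2$ sets. A greedy selection therefore shows that the number of missed targets is at most $J=(3d+2)(2d+1)^4r$.

The competing decomposition thus removes at most $J+(2d+1)^2r$ edges, where the second term accounts for category 1. By \eqref{eq:mult}, it adds at least $\{(Cd^6-1)r/3-J\}/(d+1)$ edges. The second number exceeds the first when $C$ is large enough. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:sp}}

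Both results follow from a stability property that involves only the scales.

\begin{prop}\label{prop:stable}
Suppose that Conditions 1--3 hold, and let $q\in[2,\infty)$. There is a constant $C=C(d,\tau,\kappa,\gamma,q)$ such that, if $K\ge C\log p$, the following holds with probability at least $1-2p^{-2}$. For every $\delta\ge0$ and all $\Omega_1',\ldots,\Omega_K'\in\cC$ such that $\Delta_k=\Sigma_k'-\Sigma_k$ satisfies
\[
\max_{k,l}\|\Delta_k-\Delta_l\|_\infty\le\delta,\qquad\sum_k|G_k'|\le\sum_k|G_k|,
\]
we have $|\Omega_k'-\Omega_k|_q+|\Delta_k|_q\le Cp^{1/q}\delta$ for every $k$.
\end{prop}

\begin{proof}
The two events constructed below do not single out any category, so it is enough to treat $\Delta=\Delta_1$. We have $\|\Delta\|\le\tau$ and
\begin{equation}\label{eq:res}
\Omega_k-\Omega_k'=\Omega_k\Delta_k\Omega_k'=\Omega_k'\Delta_k\Omega_k .
\end{equation}
Every column of a matrix in $\cC$ has $\ell_1$ norm at most $(d+1)^{1/2}\tau$. Let $\nu(u)$ be the number of entries with $|\Delta_{ab}|\ge u$, so that $\nu(u)\le u^{-q}|\Delta|_q^q$. Let $R$ be the total number of edges of the $G_k$ that are absent from the corresponding $G_k'$. At most $R$ edges are added, so by \eqref{eq:mult},
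\begin{equation}\label{eq:budget}
\text{all but at most $(d+1)R$ targets of any matching are missed.}
\end{equation}
Write $[\,\cdot\,]$ for entrywise rounding towards zero to an integer.

We use small constants $\theta$, $u_0$, $\eta$ and $w$, chosen in that order, all of them powers of $1/2$. Below, $C$ depends only on $d,\tau,\kappa,\gamma,q$ and, once it has been fixed, on $\theta$. The constant $C'$ may also depend on $u_0$ and $\eta$.

\medskip
\textit{Step 1: reduction to a sparse set of entries.}
Let $E=\Omega_1-\Omega_1'$. Let $\mathcal P$ be the union of the sets $N_1[i]\times N_1'[j]$ over all $(i,j)$ with $E_{ij}\ne0$, and let $\Delta_{\mathcal P}$ be the restriction of $\Delta$ to $\mathcal P$. Each row and column contains at most $(d+1)^2(2d+1)$ positions of $\mathcal P$. We claim that
\begin{equation}\label{eq:equiv}
|\Delta|_q\le C|E|_q,\qquad|E|_q\le C|\Delta_{\mathcal P}|_q .
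\end{equation}
The second bound follows from \eqref{eq:res}, since each position lies in at most $(d+1)^2$ of the product sets. For the first, consider the linear map $F\mapsto\Sigma_1F\Sigma_1'$ on matrices supported within the support of $E$. It sends $E$ to $\Delta$. Its norm is at most $\tau^2$ for $|\cdot|_2$, and at most $(2d+1)\tau^2$ for $\|\cdot\|_\infty$ because $\|F\|\le(2d+1)\|F\|_\infty$. The Riesz--Thorin theorem gives the claim.

Since $|E|_q\le Cp^{1/q}$ always holds, the proposition is immediate when $\delta>w$. We assume from now on that $\delta\le w$.

\medskip
\textit{Step 2: small entries.}
For a nonzero symmetric integer matrix $M$, choose by a fixed rule a maximal matching among the pairs with $|M_{ab}|\ge1/\theta$. To each of its targets attach the event
\begin{equation}\label{eq:lin}
|(\Omega_kM\Omega_k)_{ij}|\le C_1,
\end{equation}
where $C_1=C_1(d,\tau)$ is determined below. We have
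\[
(\Omega_kM\Omega_k)_{ij}=x_{k,i}x_{k,j}\sum_{a,b}\bar\omega_{k,ia}\,x_{k,a}M_{ab}x_{k,b}\,\bar\omega_{k,bj}.
\]
The sum is a quadratic form in the scales on $N_k[i]\cup N_k[j]$, with a coefficient of size at least $\kappa^2/(2\theta)$. By Lemma \ref{lem:ball}, we can fix $\theta$ so that \eqref{eq:lin} has probability at most $\gamma/4$. By \eqref{eq:mult}, each scale is used at most $(d+1)^2$ times. We work on the event that Lemma \ref{lem:count} provides for these lists.

Let $u$ be a power of $1/2$ with $\delta/\theta\le u<u_0$, and put $M_u=[\Delta/(\theta u)]$. Its matching is maximal among the pairs with $|\Delta_{ab}|\ge u$; denote its size by $\mu(u)$. Call a target \emph{clean} if all entries of $\Delta$ in the rows $N_k[i]\cup N_k[j]$ are smaller than $(\theta u)^{1/2}$ in absolute value. At most $(d+1)^2K\nu\{(\theta u)^{1/2}\}$ targets are not clean.

Consider a clean missed target, and write $\omega_i$ and $\omega_i'$ for columns of $\Omega_k$ and $\Omega_k'$. Both matrices vanish at $(i,j)$, so \eqref{eq:res} gives $\omega_i^\T\Delta_k\omega_j'=0$. The vector $\omega_j-\omega_j'=\Omega_k'\Delta_k\omega_j$ has at most $2d+1$ nonzero entries. Hence
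\[
|\omega_i^\T\Delta_k\omega_j|=|\omega_i^\T\Delta_k(\omega_j-\omega_j')|
\le(2d+1)(d+1)^{1/2}\tau\|\Delta_k\omega_i\|_\infty\|\Delta_k\omega_j\|_\infty .
\]
Since $\delta\le\theta u\le(\theta u)^{1/2}$, each norm on the right is at most $2(d+1)^{1/2}\tau(\theta u)^{1/2}$. Also $\|\Delta_k-\theta uM_u\|_\infty\le2\theta u$. Dividing by $\theta u$, we find that \eqref{eq:lin} holds for $M_u$ with a constant $C_1$ that depends only on $d$ and $\tau$.

By Condition 3, there are between $\gamma K\mu(u)$ and $K\mu(u)$ targets. Combining \eqref{eq:budget} with Lemma \ref{lem:count} gives
\[
\gamma K\mu(u)\le(d+1)R+(d+1)^2K\nu\{(\theta u)^{1/2}\}+\gamma K\mu(u)/2+4(d+1)^2\ell(M_u),
\]
which is trivially true when $M_u=0$. For any $y>0$, the sum of $u^q\log(2py/u)$ over powers of two $u\le y$ is at most $Cy^q\log p$. Taking $y=|\Delta_{ab}|/\theta$ shows that $\sum_uu^q\ell(M_u)\le C|\Delta|_q^q\log p$. Multiplying the last display by $u^q$ and summing, we obtain
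\begin{equation}\label{eq:small}
\sum_{\delta/\theta\le u<u_0}u^q\mu(u)\le\frac{CR}{K}+C\Big(u_0^{q/2}+\frac{\log p}{K}\Big)|\Delta|_q^q .
\end{equation}

\medskip
\textit{Step 3: large entries and removed edges.}
Here linearization is not available, and we use Lemma \ref{lem:local}. The natural set $U$ depends on the competing graph, so we first reduce it to a bounded list of possibilities.

Put $m=3d+2$ and $c_1=\kappa/\{8(d+1)\tau^2\}$. Let $1=w_1>\cdots>w_{m+1}=w$ be powers of $1/2$, with $w\le\min(u_0,c_1/2)$. Consider any nonzero symmetric integer matrix $M$ for which the rows of $\tilde\Delta=wM$ have Euclidean norm at most $\tau$. Its targets are of two kinds:
\begin{itemize}
\item the targets of a maximal matching among the pairs with $|\tilde\Delta_{ab}|\ge u_0$, chosen by a fixed rule;
\item the edges $\{i,j\}$ of $G_k$ such that $|\tilde\Delta_{ab}|\ge c_1$ for some $a\in N_k[i]\cup N_k[j]$ and some $b$.
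\end{itemize}
Fix a target $(k,i,j)$ and put $U_0=N_k[i]\cup N_k[j]$. Let $H_l$ be the graph that joins $a$ and $b$ when
\[
4|(\bar\Omega_k^{-1})_{ab}|+|\tilde\Delta_{ab}|\ge w_l .
\]
The left side does not depend on the scales and bounds $|(\Sigma_k+\tilde\Delta)_{ab}|$. Its rows have Euclidean norm at most $2\tau$, so $H_l$ has degree at most $4\tau^2w_l^{-2}$. Let $\mathcal W_l$ consist of the sets $W\supset U_0$ with $|W|\le m$ in which every vertex is joined to $U_0$ by a path of $H_l$ inside $W$. Then $|\mathcal W_l|\le Cw_l^{-2m}$. Attach to the target the event
\begin{equation}\label{eq:nonlin}
\big|\adj\{(\Sigma_k+\tilde\Delta)[W]\}_{ij}\big|\le C_2w_{l+1}\quad\text{for some $l\le m$ and $W\in\mathcal W_l$},
\end{equation}
where $C_2=C_2(d,\tau)$ is determined below. By Lemma \ref{lem:local} with $s=\kappa^2u_0$, its probability is at most $C\sum_{l\le m}w_l^{-2m}(w_{l+1}/u_0)^{1/3}$. Choose $w_2,\ldots,w_{m+1}$ successively so that this is at most $\eta$. The event uses only scales of category $k$ within $H_m$-distance $m$ of $U_0$, so each scale is used at most $C'$ times. We work also on the event that Lemma \ref{lem:count} provides for these lists.

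Now take $M=[\Delta/w]$, so that $\|\Sigma_k+\tilde\Delta-\Sigma_k'\|_\infty\le2w$ for every $k$. We show that \eqref{eq:nonlin} occurs for each missed target. Put $U=U_0\cup N_k'[i]$. Then $|U|\le m$, and $\adj(\Sigma_k'[U])_{ij}=0$ by \eqref{eq:local}. Let $U_l$ be the set of vertices joined to $U_0$ by a path of $H_l$ inside $U$. The sets $U_1\subset\cdots\subset U_{m+1}$ are nonempty and have at most $m$ elements, so $U_l=U_{l+1}$ for some $l\le m$. Call this set $W$; it belongs to $\mathcal W_l$.

No edge of $H_{l+1}$ joins $W$ to $U\setminus W$, so the entries of $\Sigma_k'$ between these sets are at most $3w_{l+1}$ in absolute value. We replace them by zero. Since the adjugate is Lipschitz on bounded sets,
\[
\big|\adj(\Sigma_k'[W])_{ij}\big|\det(\Sigma_k'[U\setminus W])\le C(d,\tau)w_{l+1}.
\]
The determinant is at least $\tau^{-m}$, with the value one if $W=U$. Replacing $\Sigma_k'[W]$ by $(\Sigma_k+\tilde\Delta)[W]$ now gives \eqref{eq:nonlin} for a suitable $C_2(d,\tau)$.

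Every removed edge is a missed target. Indeed, for such an edge, \eqref{eq:res} and Condition 2 give $|\omega_i^\T\Delta_k\omega_j'|\ge\kappa/4$. Hence $|\Delta_{k,ab}|\ge2c_1$ for some $a\in N_k[i]$ and some $b$, and then $|\tilde\Delta_{ab}|\ge c_1$.

Let $\mu_0$ be the size of the matching, which is maximal among the pairs with $|\Delta_{ab}|\ge u_0$. We have $\ell(M)\le\nu(w)\log(2p\tau/w)$. By Lemma \ref{lem:count}, the number of missed targets is at most
\[
J=2\eta K\{\mu_0+d(d+1)\nu(c_1)\}+C'\nu(w)\log p ;
\]
if $M=0$, there are no targets. Thus $R\le J$, and \eqref{eq:budget} gives $\gamma K\mu_0\le J+(d+1)R\le(d+2)J$. If $\eta\le\gamma/\{4(d+2)\}$, it follows that
\begin{equation}\label{eq:large}
\mu_0+\frac RK\le\Big(C\eta+\frac{C'\log p}{K}\Big)|\Delta|_q^q .
\end{equation}

\medskip
\textit{Step 4: conclusion.}
By maximality, every entry with $|\Delta_{ab}|\ge u$ has its row or column among the vertices of the matching at level $u$. Hence $\mathcal P$ contains at most $C\mu(u)$ such entries, and at most $C\mu_0$ when $u=u_0$. The entries of $\mathcal P$ smaller than $2\delta/\theta$ contribute at most $Cp\delta^q$ to $|\Delta_{\mathcal P}|_q^q$. By \eqref{eq:equiv}, \eqref{eq:small} and \eqref{eq:large},
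\[
|\Delta|_q^q\le C\Big\{p\delta^q+\sum_{\delta/\theta\le u<u_0}u^q\mu(u)+\mu_0\Big\}
\le Cp\delta^q+\Big(Cu_0^{q/2}+C\eta+\frac{C'\log p}{K}\Big)|\Delta|_q^q .
\]
Choose $u_0$ and $\eta$ so that the first two terms in the last bracket sum to at most $1/4$. For $K\ge4C'\log p$ we obtain $|\Delta|_q^q\le2Cp\delta^q$, and \eqref{eq:equiv} gives the bound on $E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given the scales, the coordinates of the data are Gaussian with variances at most $2\tau$. Bernstein's inequality and a union bound show that, with probability at least $1-p^{-2}$,
\begin{equation}\label{eq:bern}
\max_k\|\hat S_k-S_k\|_\infty\le\lambda .
\end{equation}
The true parameters are then feasible in \eqref{eq:sparsest}. Any solution therefore has at most $\sum_k|G_k|$ edges, and $\Delta_k=\hat\Omega_k^{-1}-\Sigma_k$ and $\Delta_0=\hat\Sigma_0-\Sigma_0$ satisfy $\|\Delta_k+\Delta_0\|_\infty\le2\lambda$. Proposition \ref{prop:stable} with $\delta=4\lambda$ gives the first assertion. If $\Omega_0,\hat\Omega_0\in\cC$, the second bound in \eqref{eq:equiv} applies to these two matrices, with a set $\mathcal P$ of at most $Cp$ positions. Hence $|\hat\Omega_0-\Omega_0|_q\le C(|\Delta_1|_q+p^{1/q}\lambda)$.
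\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sp}]
Take $q=\max(2,2/\epsilon)$ in Theorem \ref{thm:main}. For $C$ large enough, $\|\hat\Omega_k-\Omega_k\|_\infty<\kappa/4$ for every $k$, so no true edge is removed. The solution has no more edges than the truth, so none is added.
\end{proof}

\section{Proof of Theorem \ref{thm:vote}}\label{app:vote}

Here $m=2d+2$, and $v=m(m+1)/2\le10d^2$. On matrices of order at most $m$ with entries bounded by $4\tau$, each entry of the adjugate is $L$-Lipschitz for $\|\cdot\|_\infty$.

Call category $k$ \emph{noisy} on $U$ if $\|\hat S_k[U]-S_k[U]\|_\infty>h$. Call it \emph{coincident} for $(i,j,U,\Gamma)$ if hypothesis (i) or (ii) of Lemma \ref{lem:local} holds with $\Delta=\Sigma_0[U]-\Gamma$ and $s=s_0$, and yet $|\adj(S_k[U]-\Gamma)_{ij}|\le3Lh$. By Chebyshev's inequality and Lemma \ref{lem:local}, there is a constant $C_3=C_3(d,\tau)\ge1$ such that both events have probability at most $\eta\in(0,1)$ when
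\begin{equation}\label{eq:tune}
nh^2\ge C_3/\eta,\qquad s_0=C_3h/\eta^3 .
\end{equation}
Let $\mathcal E$ be the event that, for every $(i,j,U)$ and every grid matrix $\Gamma$, fewer than $\gamma K/8$ categories are noisy and fewer than $\gamma K/8$ are coincident. The categories are independent, so
\begin{equation}\label{eq:union}
\pr(\mathcal E^c)\le2m^2p^m(3\tau/h)^v\,2^K\eta^{\gamma K/8}.
\end{equation}
Suppose that $\mathcal E$ holds and $s_0\le\kappa$. We make two observations.

First, let $\{i,j\}$ be a non-edge of $G$ and let $U\supset N[i]\cup\{j\}$. Round $\Sigma_0[U]$ towards zero to a grid matrix $\Gamma$. By \eqref{eq:local}, inequality \eqref{eq:witness} holds in every category that is not noisy and has $N_k[i]\subset N[i]$. There are at most $\gamma K/4$ other categories, so $\Gamma$ is a witness.

Second, suppose that a hypothesis of Lemma \ref{lem:local} holds with $s=s_0$ in at least $3\gamma K/4$ categories. More than $\gamma K/2$ of them are neither noisy nor coincident, and \eqref{eq:witness} fails in each of these. Hence $\Gamma$ is not a witness.

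By the first observation, $N[i]\setminus\{i\}$ is admissible. If $T$ omits a neighbour $j$ of $i$ in $G$, take $U=T\cup N[i]$. By Conditions 2 and 4, hypothesis (i) holds in at least $7\gamma K/8$ categories, whatever $\Gamma$ is. Thus $T$ is not admissible, and $\hat G=G$.

For part (a), take $c_0=1344$ and
\[
\eta=c\,(p/\kappa)^{-16(v+2)/(\gamma K)},\qquad h=\kappa\eta^3/C_3,
\]
so that $s_0=\kappa$. Since $3v\le\gamma K/16$, the right side of \eqref{eq:union} is at most $C(p/\kappa)^v2^K\eta^{\gamma K/16}$. This is at most $p^{-2}$ when $c=c(d,\tau,\gamma)$ is small. The first requirement in \eqref{eq:tune} becomes $n\ge C_3^3\kappa^{-2}\eta^{-7}$. It follows from the hypothesis because $112(v+2)\le c_0d^2$.

For part (b), fix $\eta$ by $2\eta^{\gamma/8}=e^{-1}$ and put $h=\{C_3/(\eta n)\}^{1/2}$. The hypotheses on $n$ and $K$ give $s_0\le\kappa$ and $\pr(\mathcal E^c)\le p^{-2}$. By the first observation, every collection in Step 2 contains a value within $h$ of $\Sigma_{0,ab}$. Now let $\{i,j\}$ be the non-edge that exposes $\{a,b\}$ in at least $\gamma K$ categories. At least $3\gamma K/4$ of these have $N_k[i]\cup N_k[j]\subset N[i]\cup N[j]$. By the second observation, every value in its collection is within $s_0/\kappa^2$ of $\Sigma_{0,ab}$. The selected collection therefore has diameter at most $2s_0/\kappa^2$, and
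\[
\|\hat\Sigma_0-\Sigma_0\|_\infty\le h+2s_0/\kappa^2\le C\kappa^{-2}n^{-1/2}.
\]
If \eqref{eq:bern} also holds, then $\|\hat\Sigma_k-\Sigma_k\|_\infty\le\varepsilon=\lambda+h+2s_0/\kappa^2$ for all $k$. Put $B=(d+1)^{1/2}\tau$ and $\lambda'=B\varepsilon$. The true column $\omega_j$ is feasible in Step 3, so the solution has $\|\hat\omega_j\|_1\le B$ and $\|\Sigma_k\hat\omega_j-e_j\|_\infty\le2B\varepsilon$. Multiplying by $\Omega_k$ gives $\|\hat\omega_j-\omega_j\|_\infty\le2B^2\varepsilon$, as required.

In both parts $1/h\le n^{1/2}$, which gives the claim about running time. \qed

\section{Proof of Theorem \ref{thm:lower}}

Let the scales be uniform on $[1/2,2]$. Split the variables into $\lfloor p/m\rfloor$ independent blocks of size $m$, leaving any remaining variables isolated. Independently in each block, choose with equal probability between two priors, $H_0$ and $H_1$, whose graphs differ in the edge $\{1,2\}$. Let $\rho=\int\min(dP_0,dP_1)$ be the overlap of the resulting laws of the data in one block. The best Bayes probability of recovering $G$ is $(1-\rho/2)^{\lfloor p/m\rfloor}$. The hypothesis of the theorem therefore implies
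\begin{equation}\label{eq:overlap}
\lfloor p/m\rfloor\rho\le2\log2 .
\end{equation}

(a) Let $m=d+1$ and $\kappa\le1/(4d)$, and suppose that $K\le m(m+1)/2-2$. Within a block, draw $\Sigma_0$ uniformly from the symmetric matrices with $\|\Sigma_0-I\|<1/2$. Draw the entries of each $\bar\Omega_k$ independently and uniformly, from $(1,2)$ on the diagonal and from $(1/(4d),1/(2d))$ above it. The exception is $\bar\omega_{k,12}$, which is zero under $H_0$ and uniform on $(\kappa,2\kappa)$ under $H_1$. The eigenvalues lie in $[1/2,5/2]$, so Conditions 1 and 2 hold.

The hypersurface $\mathcal H=\{\Sigma\succ0:(\Sigma^{-1})_{12}=0\}$ has normal $\omega_1\omega_2^\T+\omega_2\omega_1^\T$ at $\Omega^{-1}$. Under $H_0$, the columns $\omega_1$ and $\omega_2$ range independently over open subsets of $e_2^\perp$ and $e_1^\perp$. The normals therefore span the symmetric matrices with zero $(1,1)$ and $(2,2)$ entries, a space of dimension $m(m+1)/2-2$. Choose $\Omega_1^\circ,\ldots,\Omega_K^\circ$ in the relative interior of the support of the $H_0$ prior for $\bar\Omega_k$, with linearly independent normals.

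The map $(\Sigma_0,\Sigma_1,\ldots,\Sigma_K)\mapsto(\Sigma_0+\Sigma_k)_k$, with $\Sigma_1,\ldots,\Sigma_K\in\mathcal H$, is a submersion at $\Sigma_0=I$ and $\Sigma_k=(\Omega_k^\circ)^{-1}$. Indeed, a covector that annihilates the image of its differential consists of multiples of the normals that sum to zero. The joint prior density is bounded below near this point. Hence, under $H_0$, the law of $(S_k)_k$ dominates a positive multiple of Lebesgue measure on a ball about $(I+(\Omega_k^\circ)^{-1})_k$, and this ball does not depend on $\kappa$. Under $H_1$, the same domination holds near the point obtained by changing the $(1,2)$ and $(2,1)$ entries of each $\Omega_k^\circ$ to $3\kappa/2$. For $\kappa\le\kappa_1(d)$ that point lies inside the ball. The data are generated from $(S_k)_k$ in the same way under both priors, so $\rho\ge c(d,\kappa)>0$ for every $n$. This contradicts \eqref{eq:overlap} for large $p$.

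(b) Let $m=2$, and let $A$ have unit diagonal and off-diagonal entry $\kappa$. Take $(\bar\Omega_k,\Sigma_0)=(I,A)$ under $H_0$ and $(A^{-1},I)$ under $H_1$. For the same scales, the two values of $S_k$ differ only off the diagonal, by $\kappa t_k$ with $t_k=|(x_{k,1}x_{k,2})^{-1}-1|$. The Kullback--Leibler divergence between the samples of category $k$ is then at most $Cn\kappa^2t_k^2$.

Put $\varepsilon=\min(1,\kappa^{-1}n^{-1/2})$. With probability at least a constant multiple of $\varepsilon$, the divergence is at most $1/2$, and then the conditional overlap is at least $1/2$ by Pinsker's inequality. Each category thus has overlap at least $c\varepsilon$. The overlap of product measures is at least the product of the overlaps, so $\rho\ge(c\varepsilon)^K$. By \eqref{eq:overlap}, $\varepsilon\le Cp^{-1/K}$. When $K$ is at most a small multiple of $\log p$, the right side is less than one, and therefore $n\ge C^{-2}\kappa^{-2}p^{2/K}$.

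(c) Use the same $\bar\Omega_k$, with $\Sigma_0=I$ under both priors. The divergence for one block is at most $CnK\kappa^2$. The Bretagnolle--Huber inequality (Tsybakov, 2009, Lemma 2.6) gives $\rho\ge\exp(-CnK\kappa^2)/2$, and \eqref{eq:overlap} completes the proof. \qed

\end{document}
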